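# Recursive Estimation with the Student Score: Limits of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study untruncated recursive estimation of a scalar regression or autoregression coefficient, using the Student score and non-negative gains that do not depend on the starting value or the iterates. If the reciprocals of the regressors are absolutely summable, then for every such gain sequence the starting values that lead to the true parameter form a set of finite Lebesgue measure. For bell-shaped noise and regressors bounded away from zero this is the only obstruction: otherwise an explicit gain gives strong consistency from every starting value. In the AR(1) model with Student innovations on $\alpha$ degrees of freedom, such a gain exists exactly when $|\theta|<1$, or $|\theta|=1$ and $\alpha\ge1$. Normalisation by the Fisher information works exactly when $|\theta|<1$ and $\alpha\ge2$. For a family of scores decaying like $|z|^{-p}$ in the explosive model, a particular randomised gain is strongly consistent if and only if $p<(\sqrt5-1)/2$.

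## 1 Introduction

Let $Y_1,Y_2,\dots$ be observations of the form
$$Y_t=\theta Z_t+\xi_t,\tag{1.1}$$
where $\theta\in\mathbb R$ is unknown, the regressor $Z_t$ is known at time $t-1$, and the errors $\xi_t$ are i.i.d. A recursive $M$-estimator of $\theta$ is given by
$$\hat\theta_t=\hat\theta_{t-1}+\gamma_tZ_t\,\phi(Y_t-\hat\theta_{t-1}Z_t),\qquad t\ge1,\tag{1.2}$$
where $\phi$ is a score function and the gain $\gamma_t\ge0$ is the inverse of a normalising sequence. For Student errors with $\alpha$ degrees of freedom, the likelihood score is a constant multiple of
$$\phi(z)=\frac{z}{\alpha+z^2}.\tag{1.3}$$

Sharia [12] gave general conditions under which recursive estimators converge from an arbitrary starting value, allowing any predictable normalising sequence. The final example of that paper is (1.2)–(1.3) for the process $X_t=\theta X_{t-1}+\xi_t$, normalised by the conditional Fisher information. Consistency is asserted there for $|\theta|<1$. For other $\theta$, Remark 4.3 of [12] shows only that $|\hat\theta_t-\theta|$ has a finite limit. We ask whether this limit is zero and, if it is not, whether another normalisation would do better.

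The following heuristic suggests an obstruction. When $|Z_t|$ is large, (1.2)–(1.3) acts on the error $u=\hat\theta_{t-1}-\theta$ approximately as
$$u\longmapsto u-\gamma_t/u .$$
This is Boole's transformation. It moves every point in the direction of zero, yet it preserves Lebesgue measure for every $\gamma_t>0$ (Boole [3]; see also Adler and Weiss [1]). Points close to zero overshoot by exactly enough to make room for those arriving from far away. No composition of such maps can bring all starting values together.

We prove that the actual update reduces Lebesgue measure by at most a constant times $1/|Z_t|$, *uniformly in the gain and the observation*. Hence $\sum1/|Z_t|=\infty$ is necessary for global convergence with any gains common to all starting values. For bell-shaped errors and regressors bounded away from zero, it is also sufficient. For example, with $Z_t=t^d$ and Student errors, Theorem 3.1 of [12] can apply only if $d\le1/2$. This range can be extended to $d\le1$ and no further.

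For the Student autoregression with score (1.3), the results are as follows.

| Parameters | Does some gain give strong consistency from every start? | Normalisation by information |
|---|---|---|
| $\lvert\theta\rvert<1,\ \alpha\ge2$ | yes | converges to $\theta$ with probability 1 |
| $\lvert\theta\rvert<1,\ \alpha<2$ | yes | converges to $\theta$ with probability 0 |
| $\lvert\theta\rvert=1,\ \alpha\ge1$ | yes | successful starts form a bounded set |
| $\lvert\theta\rvert=1,\ \alpha<1$ | no | successful starts form a bounded set |
| $\lvert\theta\rvert>1$ | no | converges to $\theta$ with probability 0 |

The first row, for $\alpha>2$, is due to Sharia. The second row shows that the assertion in [12, §4.4], which is stated without a restriction on $\alpha$, needs one.

Recursive likelihood procedures for i.i.d. models were studied by Khas'minskii and Nevelson [8] and Fabian [7]. Robust recursions for stationary autoregressions were studied by Campbell [4]. The theory of [12] was extended to rates of convergence in [13], and to truncated procedures by Sharia [14] and Sharia and Zhong [15]. These works give sufficient conditions. Negative results such as those of Patel and Berahas [10] and Nguyen et al. [9] start from a step-size sequence and construct a problem on which it fails. Here the model is fixed and the bound holds for all step-size sequences at once. We know of no earlier bound of this kind for (1.2).

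Section 2 sets out the assumptions. Section 3 contains the lower bound and the matching gain. Section 4 treats trends and autoregressions, and shows that a more slowly decaying score can escape the obstruction. Auxiliary results are collected in Appendix A.

## 2 Basic model, notation and preliminaries

Let $(\mathcal F_t)_{t\ge0}$ be a filtration. In (1.1), $Z_t$ is $\mathcal F_{t-1}$-measurable, and $\xi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The errors have a common *bell-shaped* density $g$, by which we mean that $g$ is positive, even, and non-increasing on $[0,\infty)$.

A *gain sequence* is any sequence of non-negative random variables $\gamma_t$ that is the same for all starting values. It need not be predictable. Write $\hat\theta_t(v)$ for the solution of (1.2) with $\hat\theta_0=v$. The recursion is *globally consistent* if $\hat\theta_t(v)\to\theta$ a.s. for each $v\in\mathbb R$. Its *basin* is the random set
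$$\mathcal B=\{v:\hat\theta_t(v)\to\theta\}.$$
We denote Lebesgue measure by $\lambda$ and put
$$\Delta_t=\hat\theta_t-\theta,\qquad R=\sum_{t:\,Z_t\ne0}\frac1{|Z_t|}.$$

We use a tail condition and a shape condition on the Borel function $\phi$.

**(T)** There is $K>0$ such that $\phi(z)=1/(z-h(z))$ for $|z|>K$. On this set $h$ is continuously differentiable, $|h|\le K$, $h'\le1$, and $V:=\int_{|z|>K}|h'(z)|\,dz<\infty$.

**(S)** $\phi$ is odd and continuous, and $(1+z^2)\phi(z)/z$ lies between two positive constants for $z\neq0$.

Under (T) set $C_\phi=4K+V$. Condition (T) holds for every rational function without real poles such that $z\phi(z)\to1$ at infinity. A positive constant factor in $\phi$ can be absorbed into the gain. The score (1.3) satisfies both conditions, with $h(z)=-\alpha/z$, $K=\sqrt\alpha$ and $C_\phi=6\sqrt\alpha$.

Under (S) put $M=\sup|\phi|$ and $\Phi(x)=E\phi(x-\xi_1)$. For predictable gains,
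$$E\{\Delta_t-\Delta_{t-1}\mid\mathcal F_{t-1}\}=-\gamma_tZ_t\Phi(\Delta_{t-1}Z_t).$$
Lemma A2 gives
$$x\Phi(x)\ge c\min(x^2,1),\qquad E\phi^2(\xi_1-x)\le\frac{C}{1+|x|}.\tag{2.1}$$
For Student errors with the score (1.3), it also gives
$$x\Phi(x)\le C\min(x^2,1).\tag{2.2}$$

**Convention.** *The true value $\theta$ is fixed, and relations between random variables hold almost surely. The letters $c$ and $C$ denote positive constants that do not depend on $t$ and may change from line to line.*

## 3 Main results

**Theorem 3.1.** *Suppose that (T) holds. For all real sequences $Y_t,Z_t$, all $\gamma_t\ge0$, every Borel set $A$ and every $t$,*
$$\lambda\{v:\hat\theta_t(v)\in A\}\le\lambda(A)+C_\phi\sum_{s\le t,\ Z_s\ne0}\frac1{|Z_s|}.\tag{3.1}$$
*Consequently, for every gain sequence,*
$$\lambda(\mathcal B)\le C_\phi R.$$
*If $P(R<\infty)>0$, then the set of $v$ for which $\hat\theta_t(v)\to\theta$ in probability has finite Lebesgue measure.*

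The proof rests on a one-step inequality and is given later in this section.

**Remark 3.1.** Inequality (3.1) is deterministic. The gains may be randomised, and they may depend on $\theta$ and on all future observations. No monotonicity or smallness is required of them. The failure is not caused by a lack of information: if $|Z_t|\to\infty$, the single ratio $Y_t/Z_t$ already converges to $\theta$ in probability.

**Remark 3.2.** The gains must be common to all starting values. This is so for the deterministic gains and for the Fisher information in the autoregressive examples of [12]. The general scheme of [12] also permits normalisers that depend on $\hat\theta_{t-1}$. These are not covered by Theorem 3.1, and neither are the truncated procedures of [14, 15].

For the converse, define
$$w_t=\frac{Z_t^2}{(1+|Z_t|)^3},\qquad W_t=1+\sum_{s=1}^tw_s,\qquad\gamma_t=\frac1{(1+|Z_t|)W_t}.\tag{3.2}$$
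This gain is predictable, can be computed recursively, and involves neither $\theta$ nor $g$.

**Theorem 3.2.** *Suppose that (S) holds and the gain is (3.2). Then, for each starting value, $\hat\theta_t\to\theta$ a.s. on $\{W_\infty=\infty\}$.*

**Proof.** The squares of the steps need not be summable. We therefore use a Lyapunov function that vanishes near zero, in the spirit of Dvoretzky [6]. Fix $\delta\in(0,1)$ and let $V_\delta(u)=((|u|-\delta)^+)^2$. Then
$$V_\delta(u+x)\le V_\delta(u)+V_\delta'(u)x+x^2,\qquad|\Delta_t-\Delta_{t-1}|\le M/W_t.$$

Write $u=\Delta_{t-1}$. If $|u|\le\delta/2$ and $W_t\ge2M/\delta$, then $V_\delta(\Delta_t)=0$. If $|u|>\delta/2$, then by (2.1)
$$E\{(\Delta_t-\Delta_{t-1})^2\mid\mathcal F_{t-1}\}\le\frac{C\gamma_t^2Z_t^2}{1+\delta|Z_t|/2}\le C_\delta\frac{w_t}{W_t^2},$$
and
$$\gamma_tV_\delta'(u)Z_t\Phi(uZ_t)=2\gamma_t\Big(1-\frac\delta{|u|}\Big)^+uZ_t\Phi(uZ_t)\ge c_\delta\Big(1-\frac\delta{|u|}\Big)^+\frac{w_t}{W_t}.$$
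So in all cases
$$
\begin{aligned}
E\{V_\delta(\Delta_t)\mid\mathcal F_{t-1}\}\le{}&V_\delta(\Delta_{t-1})+C_\delta\frac{w_t}{W_t^2}+M^2\mathbf 1\{W_t<2M/\delta\}\\
&-c_\delta\Big(1-\frac\delta{|\Delta_{t-1}|}\Big)^+\frac{w_t}{W_t}.
\end{aligned}
$$
On $\{W_\infty=\infty\}$ the second and third terms on the right are summable, while $\sum w_t/W_t=\infty$. By Lemma A1(i), $V_\delta(\Delta_t)$ converges and the last terms are summable. This forces the limit to be zero. Hence $\limsup|\Delta_t|\le\delta$, and $\delta$ is arbitrary. ◇

We turn to the one-step inequality. Its constant does not depend on $a$.

**Lemma 3.1.** *Suppose that (T) holds, $a\ge0$, and $T(z)=z-a\phi(z)$. Then $\lambda(T^{-1}A)\le\lambda(A)+C_\phi$ for every Borel set $A$.*

**Proof.** We may take $a>0$. For $|z|>K$, the number $w=z-h(z)$ has the sign of $z$, and
$$T'(z)=1+a\,\frac{1-h'(z)}{w^2}\ge1.\tag{3.3}$$
Thus $T$ maps $(K,\infty)$ and $(-\infty,-K)$ diffeomorphically onto intervals $D_+$ and $D_-$. Let $z_\pm(y)$ be the inverse maps, and put $h_\pm(y)=h(z_\pm(y))$.

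The equation $T(z)=y$ reads $w-a/w=y-h(z)$. The positive and negative solutions of $w-a/w=x$ are $\beta(x)$ and $x-\beta(x)$, where
$$\beta(x)=\tfrac12\big(x+\sqrt{x^2+4a}\big).$$
Therefore
$$z_+(y)=h_+(y)+\beta(y-h_+(y)),\qquad z_-(y)=y-\beta(y-h_-(y)).$$
The derivative $\beta'$ increases from $0$ to $1$, and $|h_\pm|\le K$. Differentiating gives
$$z_+'(y)\le\beta'(y+K)+|h_+'(y)|,\qquad z_-'(y)\le1-\beta'(y-K)+|h_-'(y)|.$$
By a change of variable, $\int_{D_+}|h_+'|+\int_{D_-}|h_-'|=V$. Allowing $2K$ for the interval $[-K,K]$, we obtain
$$
\begin{aligned}
\lambda(T^{-1}A)&\le2K+\int_{A\cap D_+}z_+'+\int_{A\cap D_-}z_-'\\
&\le2K+V+\lambda(A)+\int_{\mathbb R}\big(\beta'(y+K)-\beta'(y-K)\big)\,dy.
\end{aligned}
$$
Since $\beta'$ is a distribution function, the last integral equals $2K$. ◇

**Proof of Theorem 3.1.** If $Z_t=0$, step $t$ of (1.2) is the identity. Otherwise the change of variable $z=Y_t-vZ_t$ turns it into the map $T$ with $a=\gamma_tZ_t^2$. By Lemma 3.1, taking a preimage under this step adds at most $C_\phi/|Z_t|$ to the measure of a set. Induction gives (3.1).

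Take $A=[\theta-r,\theta+r]$. Fatou's lemma gives $\lambda(\mathcal B)\le2r+C_\phi R$, and we let $r\downarrow0$.

Finally, let $\mathcal W$ be the Borel set of $v$ for which $\hat\theta_t(v)\to\theta$ in probability. For any event $G$ and interval $I$, Fatou's lemma and Fubini's theorem give
$$\lambda(\mathcal W\cap I)P(G)\le\liminf_{t\to\infty}E\big[\mathbf 1_G\,\lambda\{v\in I:|\hat\theta_t(v)-\theta|\le r\}\big].\tag{3.4}$$
Take $I=\mathbb R$ and $G=\{R\le k\}$, with $k$ such that $P(G)>0$. Then $\lambda(\mathcal W)\le C_\phi k$. ◇

**Corollary 3.1.** *Suppose that (T) and (S) hold and $\liminf|Z_t|>0$ a.s. A gain sequence making (1.2) globally consistent exists if and only if $R=\infty$ a.s. When one exists, (3.2) is such a sequence.*

**Proof.** Under the assumption on $Z_t$, the events $\{R=\infty\}$ and $\{W_\infty=\infty\}$ coincide. Apply Theorems 3.1 and 3.2. ◇

## 4 Special models and examples

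Throughout this section the errors are Student with $\alpha>0$ degrees of freedom. The score is (1.3), except in §4.4.

### 4.1 A polynomial trend

Let $Z_t=t^d$ with $d\ge0$. By Corollary 3.1, global consistency can be achieved if and only if $d\le1$. Thus the recursion can be made to find the coefficient of a linear trend from any starting value, but not that of a quadratic trend.

For comparison, consider Theorem 3.1 of [12] with predictable gains $\gamma_t$. Its drift condition (C2), together with (2.2), implies $\sum\gamma_t=\infty$. Its second moment condition (C3), taken at the true parameter, implies $\sum\gamma_t^2Z_t^2<\infty$. By the Cauchy–Schwarz inequality these two require $\sum Z_t^{-2}=\infty$, that is, $d\le1/2$.

### 4.2 The AR(1) process

From now on
$$X_t=\theta X_{t-1}+\xi_t,$$
where $X_0$ is $\mathcal F_0$-measurable. We take $Y_t=X_t$ and $Z_t=X_{t-1}$.

**Corollary 4.1.**

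*(a) If $|\theta|<1$, or if $|\theta|=1$ and $\alpha\ge1$, the recursion with gain (3.2) is globally consistent.*

*(b) Suppose that $|\theta|>1$, or that $|\theta|=1$ and $\alpha<1$. Then, for every gain sequence, $\lambda(\mathcal B)<\infty$ a.s. Moreover, for Lebesgue-almost every $v$, $\hat\theta_t(v)$ does not converge to $\theta$ in probability.*

**Proof.** (a) By Lemma A3, $\liminf|X_t|<\infty$. Since $g$ is bounded below on compact sets, Lemma A1(ii) shows that $X_t\in[1,2]$ infinitely often. So $W_\infty=\infty$, and Theorem 3.2 applies.

(b) By Lemma A3(iv), $R<\infty$, which gives the first claim. For the second, fix a bounded interval $I$ and $\varepsilon>0$. The event
$$G=\Big\{\inf_{v\in I}(X_1-vX_0)>K,\quad\sum_{t\ge1}\frac1{|X_t|}\le\varepsilon\Big\}$$
has positive probability, by Lemma A3(iv) and because $\xi_1$ can be arbitrarily large. On $G$ the first step of the recursion has derivative at least $1$ on $I$, by (3.3). Applying (3.1) to the remaining steps gives
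$$\lambda\{v\in I:|\hat\theta_t(v)-\theta|\le r\}\le2r+C_\phi\varepsilon\quad\text{on }G.$$
By (3.4), $\lambda(\mathcal W\cap I)\le2r+C_\phi\varepsilon$. Since $r$, $\varepsilon$ and $I$ are arbitrary, $\lambda(\mathcal W)=0$. ◇

### 4.3 Normalisation by the Fisher information

Let
$$\gamma_t=\frac\kappa{J_t},\qquad J_t=J_0+\sum_{s=1}^tX_{s-1}^2,\tag{4.1}$$
where $\kappa>0$ and $J_0\ge0$ are constants and $J_1>0$ a.s. The conditional Fisher information is a constant multiple of $J_t-J_0$, so this includes the procedure of [12, §4.4].

**Theorem 4.1.** *Let the gain be (4.1).*

*(a) If $|\theta|<1$ and $\alpha\ge2$, the recursion is globally consistent.*

*(b) If $|\theta|=1$, the basin is a.s. bounded. Hence $P(\hat\theta_t(v)\to\theta)\to0$ as $|v|\to\infty$.*

*(c) If $|\theta|>1$, or if $|\theta|<1$ and $\alpha<2$, then $P(\hat\theta_t(v)\to\theta)=0$ for every $v$, including $v=\theta$.*

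**Proof.** We use two elementary inequalities. By telescoping,
$$\sum_{s>t}\frac{X_{s-1}^2}{J_s^2}\le\frac2{J_{t+1}}.\tag{4.2}$$
For $|\theta|<1$, Young's convolution inequality gives
$$\sum_{s=t}^{t+n}X_s^2\le D\Big(X_t^2+\sum_{s=t+1}^{t+n}\xi_s^2\Big),\qquad D=(1-|\theta|)^{-2}.\tag{4.3}$$
In particular, $J_{t+1}\le DQ_t$ in this case, where $Q_t=e+J_0+X_0^2+\sum_{s\le t}\xi_s^2$.

For every $\theta$, symmetry of the errors gives
$$P(|X_t|\ge x\mid\mathcal F_{t-1})\ge P(\xi_1\ge x)\ge cx^{-\alpha},\qquad x\ge1.\tag{4.4}$$
It follows that $J_t\to\infty$.

**(a)** By Lemma A1(i) and (4.2), $\Delta_t^2$ converges and
$$\sum_t\Delta_tX_t\Phi(\Delta_tX_t)/J_{t+1}<\infty.$$
Work on the event where the limit is positive. There (2.1) gives $\sum\mathbf 1\{|X_t|\ge1\}/J_{t+1}<\infty$.

The event $\{1\le|\xi_t|\le2,\ \theta X_{t-1}\xi_t\ge0\}$ has conditional probability at least $c$. On it, $|X_t|\ge1$ and $J_{t+1}\le3DQ_{t-1}$. By Lemma A1(ii), $\sum1/Q_t<\infty$.

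Since $\alpha\ge2$, for $q\ge e$ we have
$$E\log(1+\xi_1^2/q)=\int_0^\infty\frac{P(\xi_1^2>x)}{q+x}\,dx\le\frac{C\log q}q.$$
Hence
$$E\{\log\log Q_t-\log\log Q_{t-1}\mid\mathcal F_{t-1}\}\le C/Q_{t-1}.$$
By Lemma A1(i), $Q_t$ is bounded on our event. As $Q_t\to\infty$, the event is null.

**(b)** By Lemma A3(ii), $E(1+X_t^2)^{-1}\le Ct^{-1/2}$. Thus $\sum t^{-3/4}(1+X_{t-1}^2)^{-1}<\infty$. The Cauchy–Schwarz inequality and Kronecker's lemma give
$$t^2\le(t+J_t)\sum_{s\le t}(1+X_{s-1}^2)^{-1}=(t+J_t)\,o(t^{3/4}).$$
So $J_t\ge t^{5/4}$ eventually. For all $v$ simultaneously,
$$\sup_t|\hat\theta_t(v)-v|\le\kappa M\sum_t\frac{|X_{t-1}|}{J_t}\le\kappa M\sum_t\Big(\frac{X_{t-1}^2}{J_t^{11/10}}+\frac1{J_t^{9/10}}\Big)<\infty.$$
This bounds the basin.

**(c)** Put $L_t=\Delta_t^2J_{t+1}$, which is $\mathcal F_t$-measurable. We show that $L_t$ is unbounded, and then that this rules out convergence. When $\alpha<2$ we write $b=\alpha/2$ and use the tail estimate
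$$E\min(a\xi_1^2,1)\le Ca^b,\qquad a\ge0.\tag{4.5}$$

*Step 1: an exit estimate.* Suppose that $\delta=|\Delta_t|>0$, and let $\tau$ be the first $s>t$ with $|\Delta_s-\Delta_t|>\delta/2$. For $t<s\le\tau$, (2.2) bounds the absolute conditional mean of $\Delta_s-\Delta_{s-1}$ by $C\min(\delta^2X_{s-1}^2,1)/(\delta J_s)$. The conditional variance is at most $CX_{s-1}^2/J_s^2$.

Apply Markov's inequality to the sum of the conditional means and Doob's inequality to the martingale part. For any stopping time $\sigma\ge t$, we get
$$P(\tau\le\sigma,\ \tau<\infty\mid\mathcal F_t)\le C\,E\Big\{\sum_{t<s\le\sigma}\Big(\frac{\min(\delta^2X_{s-1}^2,1)}{\delta^2J_s}+\frac{X_{s-1}^2}{\delta^2J_s^2}\Big)\Bigm|\mathcal F_t\Big\}.\tag{4.6}$$

*Step 2: there is a constant $c_1>0$ such that $X_t^2\ge c_1J_{t+1}$ infinitely often.* If $|\theta|>1$, Lemma A3(i) gives $X_t^2/J_{t+1}\to1-\theta^{-2}$.

In the other case take $c_1=1/2$, and suppose that $X_t^2\ge J_t$ only finitely often. By (4.4) and Lemma A1(ii), $\sum J_t^{-b}<\infty$. By (4.5) and the same lemma, $\sum\xi_t^2/J_t<\infty$. Kronecker's lemma now gives $Q_t=o(J_t)$, which contradicts $J_t\le DQ_t$.

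*Step 3: $\sup_tL_t=\infty$.* Fix $\Lambda>0$. Consider a time $t$ at which $J:=J_{t+1}$ is large and $X_t^2\ge c_1J$. By Step 2 and Lemma A1(iii), it suffices to bound $P(\sup_sL_s>\Lambda\mid\mathcal F_t)$ below by a positive constant at such times.

Call step $s$ *outward* if
$$\operatorname{sign}(\Delta_{s-1}X_{s-1})\,(\xi_s-\Delta_{s-1}X_{s-1})\in[1,2],$$
where $\operatorname{sign}0=1$. An outward step satisfies
$$|\Delta_s|\ge|\Delta_{s-1}|+c_0|X_{s-1}|/J_s,\qquad c_0=\kappa\min_{[1,2]}\phi.$$
If $L_{s-1}\le\Lambda$, then $|\Delta_{s-1}X_{s-1}|\le\sqrt\Lambda$. In that case step $s$ is outward with conditional probability at least $g(\sqrt\Lambda+2)$, and an outward step has $|\xi_s|\le\sqrt\Lambda+2$.

Fix $N$ and put $t'=t+N$. With conditional probability at least $g(\sqrt\Lambda+2)^N$, either some $L_s$ with $t\le s<t'$ exceeds $\Lambda$, or none does and all $N$ steps are outward. We need only consider the second alternative, in which
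$$\Delta_{t'}^2J\ge c_2:=c_0^2c_1,\qquad|X_{t'}-\theta^NX_t|\le C(N,\Lambda).\tag{4.7}$$

If $|\theta|>1$ and $J$ is large, (4.7) gives $L_{t'}\ge c_1c_2\theta^{2N}/4$. This exceeds $\Lambda$ for a suitable $N$.

Now let $|\theta|<1$ and $\alpha<2$. Take a small $\eta>0$, specified below, and choose $N$ with $\theta^{2N}\le\eta/4$. For large $J$, (4.7) gives $X_{t'}^2\le\eta J$. Put $n=\lfloor\eta^\alpha J^b\rfloor$ and
$$\sigma=(t'+n)\wedge\inf\Big\{s\ge t':\sum_{r=t'}^sX_r^2>2D\eta J\Big\}.$$
Let $\tau$ be the exit time of Step 1, started at $t'$. By (4.6) and (4.7),
$$P(\tau\le\sigma\mid\mathcal F_{t'})\le C\eta.$$
By (4.3) and (4.5),
$$P(\sigma<t'+n\mid\mathcal F_{t'})\le nE\min\big(\xi_1^2/(\eta J),1\big)\le C\eta^b.$$
These constants do not depend on $N$ or $\eta$. Choose $\eta$ so that the two probabilities add up to at most $1/2$, and so that $2D\eta\le1$ and $\kappa M\sqrt{2D\eta}\le\sqrt{c_2}/4$.

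For $a>2$ consider the events
$$G_s=\{\tau\wedge\sigma\ge s,\ |\xi_s|\ge a\sqrt J\},\qquad t'<s\le t'+n.$$
On $G_s$ we have $X_{s-1}^2\le2D\eta J$. Hence $|X_s|\ge(a-1)\sqrt J$ and $\sigma=s$, so the events are disjoint. Also, on $G_s$,
$$|\Delta_s|\ge\tfrac12|\Delta_{t'}|-\kappa M\sqrt{2D\eta/J}\ge\tfrac14|\Delta_{t'}|.$$
Thus $L_s\ge c_2(a-1)^2/16$, which exceeds $\Lambda$ for a suitable $a$. Finally, for large $J$,
$$\sum_sP(G_s\mid\mathcal F_{t'})\ge\frac n2P(|\xi_1|\ge a\sqrt J)\ge c\,\eta^\alpha a^{-\alpha}.$$
This completes Step 3.

*Step 4: conclusion.* Let $|\theta|>1$. On $\{\Delta_t\to0\}$,
$$|\Delta_t|\le\kappa M\sum_{s\ge t}|X_s|^{-1}=O(|\theta|^{-t}).$$
So $L_t$ is bounded on this event, and by Step 3 the event is null.

Let $|\theta|<1$ and $\alpha<2$. Suppose that $J_{t+1}\ge1$ and $\delta=|\Delta_t|>0$. For $s>t$ put $K_s=\delta^2J_s$. This process is predictable and non-decreasing, and $K_{t+1}=L_t$. By (4.4), $K_{s+1}\ge2K_s$ with conditional probability at least $cJ_s^{-b}$. Therefore
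$$E\{K_s^{b-1}-K_{s+1}^{b-1}\mid\mathcal F_{s-1}\}\ge c\,\delta^\alpha/K_s.$$
Summing over $s$ gives
$$\delta^\alpha E\Big\{\sum_{s>t}K_s^{-1}\Bigm|\mathcal F_t\Big\}\le CL_t^{b-1}.\tag{4.8}$$

By the Cauchy–Schwarz inequality,
$$X_{s-1}^2\le C\Big(|\theta|^{s-1-t}X_t^2+\sum_{t<r<s}|\theta|^{s-1-r}\xi_r^2\Big).$$
The function $\min(x,1)$ is subadditive and at most $x^b$. Also $\delta^2X_t^2\le L_t$. Hence
$$\frac{\min(\delta^2X_{s-1}^2,1)}{K_s}\le C|\theta|^{b(s-1-t)}L_t^{b-1}+C\sum_{t<r<s}\frac{\min(|\theta|^{s-1-r}\delta^2\xi_r^2,1)}{K_r}.$$
Here $K_r$ is $\mathcal F_{r-1}$-measurable. By (4.5) and (4.8), the sum of these terms over $s>t$ has conditional expectation at most $CL_t^{b-1}$. Now (4.6) with $\sigma=\infty$, together with (4.2), yields
$$P(\Delta_s\to0\mid\mathcal F_t)\le C\big(L_t^{b-1}+L_t^{-1}\big).$$
By Step 3 the right side has lower limit zero. Lemma A1(iii) gives $P(\Delta_s\to0)=0$. ◇

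**Remark 4.1.** In case (c), the finite limit of $|\hat\theta_t-\theta|$ found in [12, Remark 4.3] is almost surely positive. The consistency argument in [12, §4.4] needs $J_t/t$ to have a finite limit, which requires $\alpha>2$. For $|\theta|<1$ and $\alpha<2$, consistency is restored by replacing (4.1) with (3.2).

### 4.4 Scores with other rates of decay

One might suspect that every score tending to zero at infinity must fail in the explosive model. The next example shows that this is false, so (T) cannot be weakened to that assumption.

Consider
$$\phi_p(z)=\frac z{(1+z^2)^{(1+p)/2}},\qquad p>0.$$
Up to scaling, these are derivatives of the robust losses of Barron [2], and $\phi_1$ is the Cauchy score. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and independent of the observations. Put
$$\gamma_t=\frac{U_t}t\,|X_{t-1}|^{p-1},\tag{4.9}$$
with $\gamma_t=0$ if $X_{t-1}=0$.

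**Theorem 4.2.** *Let $|\theta|>1$, and use the score $\phi_p$ with the gain (4.9). For every starting value,*
$$P(\hat\theta_t\to\theta)=\begin{cases}1,&p<(\sqrt5-1)/2,\\[2pt]0,&p\ge(\sqrt5-1)/2.\end{cases}$$

**Proof.** For $t\ge2$ put
$$\varepsilon_t=\frac1{|X_{t-1}|},\qquad m_t=\frac{\xi_t}{X_{t-1}},\qquad u_t=\Delta_{t-1}-m_t,\qquad d_t=m_t-m_{t+1}.$$
By Lemma A3(i), and since $|\xi_t|\le t^{2/\alpha}$ eventually, the sequences $\varepsilon_t$, $m_t$ and $d_t$ decay exponentially. The recursion becomes
$$u_{t+1}=u_t-U_t\ell_t\operatorname{sign}u_t+d_t,\qquad\ell_t=\frac{|u_t|}{t\,(u_t^2+\varepsilon_t^2)^{(1+p)/2}}.\tag{4.10}$$
Given the past, the event $|\xi_t-\Delta_{t-1}X_{t-1}|\ge1$ has probability at least $P(\xi_1\ge1)$. Hence
$$|u_t|\ge\varepsilon_t\quad\text{infinitely often.}\tag{4.11}$$

Let $\mathcal G_t$ be generated by all the observations and by $U_1,\dots,U_{t-1}$. Given $\mathcal G_t$, the variable $u_{t+1}$ is uniform on an interval of length $\ell_t$. We apply Lemma A1 with this filtration, and take $t$ larger than a threshold determined by the observations.

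Set
$$s_t=t^{-1/(1+p)},\qquad r_t=t^{-1/p},\qquad\text{so that}\quad r_t/s_t=t^{-1/(p(1+p))}.$$
We always have $\ell_t\le|u_t|^{-p}/t$. The ratio of the left side to the right is at least $c_p=2^{-(1+p)/2}$ if $|u_t|\ge\varepsilon_t$, and is $1+o(1)$ if $|u_t|>r_t$. The threshold in the theorem is the positive root of $p(1+p)=1$.

*The case $p(1+p)<1$.* Fix $k\ge1$. If $|u_t|>2s_t$, then $\ell_t\le s_t$, and so $|u_{t+1}|>kr_{t+1}$. If $\varepsilon_t\le|u_t|\le2s_t$, then $\ell_t\ge cs_t$, and so
$$P(|u_{t+1}|\le kr_{t+1}\mid\mathcal G_t)\le Ckr_t/s_t.$$
These bounds are summable. Eventually, therefore, $|u_t|\ge\varepsilon_t$ implies $|u_{t+1}|>kr_{t+1}\ge\varepsilon_{t+1}$. By (4.11), $|u_t|>kr_t$ eventually, and then $\ell_t\le k^{-p}$. Since $k$ is arbitrary, $\ell_t\to0$.

Fix $\delta>0$. For large $t$, if $|\Delta_{t-1}|<\delta$ then $|\Delta_t|<2\delta$. If instead $|\Delta_{t-1}|\ge\delta$, then $|\Delta_t|=|\Delta_{t-1}|-U_t\ell_t$. Thus $\Delta_t$ is bounded, and $t\ell_t$ is bounded away from zero at steps of the second kind. Since $\sum U_t/t=\infty$, the error enters $(-\delta,\delta)$ at arbitrarily late times. It then remains in $(-2\delta,2\delta)$. Hence $\Delta_t\to0$.

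*The case $p(1+p)\ge1$.* We work on $\{u_t\to0\}$ and derive a contradiction.

If $\varepsilon_t\le|u_t|\le r_t$, then $\ell_t\ge c_p$. So $|u_{t+1}|\ge c_p/4$ with conditional probability at least $1/2$. It follows that
$$\varepsilon_t\le|u_t|\le r_t\quad\text{only finitely often.}\tag{4.12}$$

Let $N_t=\{r_t<|u_t|\le4s_t\}$. We claim that
$$\sum_t\mathbf 1_{N_t}\,r_t/\ell_t<\infty.\tag{4.13}$$
If $r_t<|u_t|\le s_t/2$, then $\ell_t\ge s_t$, and the range of $u_{t+1}$ contains one of the intervals $\pm[\varepsilon_{t+1},r_{t+1}]$. The conditional probability of landing there is at least $r_t/(2\ell_t)$. By (4.12) and Lemma A1(ii), these times contribute a finite amount to (4.13).

For the remaining times put $x_t=|u_t|/s_t$. Choose $\eta\in(0,1/4)$ with $3\eta<5^{-p}$, and cover $[1/4,4]$ by finitely many intervals
$$I_j=[\tfrac14+j\eta,\ \tfrac14+(j+1)\eta]\subset[\tfrac14,5],\qquad j=0,1,\dots$$
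When $x_t$ lies in one of them, $3\eta\le\ell_t/s_t\le4^p$. The sum $\sum_t\mathbf 1\{x_t\in I_j\}\,r_t/s_t$ is finite for $j=0$, by the preceding paragraph. For $j\ge1$, (4.10) gives
$$P(x_{t+1}\in I_{j-1}\mid\mathcal G_t)\ge\tfrac12\eta\,4^{-p}\quad\text{on }\{x_t\in I_j\}.$$
By Lemma A1(ii) and induction, the sum is finite for each $j$. This proves (4.13).

If $|u_t|>4s_t$, then $|u_{t+1}|>2s_{t+1}$. On $N_t$, the conditional density of $u_{t+1}$ is at most $1/\ell_t$. So by (4.13), there are only finitely many $t$ with $|u_t|>r_t$ and $|u_{t+1}|\le r_{t+1}$. Together with (4.11) and (4.12), this shows that $|u_t|>r_t$ eventually.

Define
$$H_t=\ell_t^{1+p}\,\mathbf 1\{r_t<|u_t|\le2s_t\}\le1.$$
Since $p(1+p)\ge1$, on $\{|u_t|>r_t\}$ we have
$$E\{H_{t+1}\mid\mathcal G_t\}\le\mathbf 1_{N_t}\frac2{\ell_t}\int_{r_{t+1}}^{2s_{t+1}}\Big(\frac{r_{t+1}}x\Big)^{p(1+p)}dx\le C\,\mathbf 1_{N_t}\frac{r_t}{\ell_t}\log t.$$
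Consequently $\sum H_t/\log t<\infty$.

Finally, put $e_t=|u_t|^{1+p}$. If $|u_t|>2s_t$, then $\ell_t\le|u_t|/2$, and
$$(|u_t|-U_t\ell_t)^{1+p}\le|u_t|^p(|u_t|-U_t\ell_t)\le e_t-c_pU_t/t.$$
If $r_t<|u_t|\le2s_t$, then $\big||u_t|-U_t\ell_t\big|^{1+p}\le e_t+H_t$, and also $1/t\le CH_t$. In both cases, for large $t$,
$$c_pU_t/t\le e_t-e_{t+1}+CH_t+C|d_t|.$$
Divide by $\log t$ and sum. The partial sums of $(e_t-e_{t+1})/\log t$ are bounded above, because $e_t\ge0$ and $1/\log t$ decreases. We conclude that $\sum U_t/(t\log t)<\infty$, an event of probability zero. ◇

**Remark 4.2.** Unlike Theorem 3.1, the negative half of Theorem 4.2 concerns one gain sequence. We do not know whether some other gain is globally consistent when $(\sqrt5-1)/2\le p<1$. For $p=1$, Theorem 3.1 excludes them all.

## Appendix A

**Lemma A1.** *The following hold for any filtration $(\mathcal F_t)$.*

*(i) Let $V_t\ge0$ be adapted, let $a_t,b_t\ge0$ be predictable, and suppose that $E\{V_t\mid\mathcal F_{t-1}\}\le V_{t-1}+a_t-b_t$. On $\{\sum a_t<\infty\}$, $V_t$ has a finite limit and $\sum b_t<\infty$.*

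*(ii) If $\eta_t\ge0$ is adapted and uniformly bounded, then the events $\{\sum\eta_t<\infty\}$ and $\{\sum E(\eta_t\mid\mathcal F_{t-1})<\infty\}$ coincide a.s.*

*(iii) If $G\in\sigma(\bigcup_t\mathcal F_t)$, then $P(G\mid\mathcal F_t)\to\mathbf 1_G$ a.s.*

Part (i) is due to Robbins and Siegmund [11]. Parts (ii) and (iii) are the conditional Borel–Cantelli lemma and Lévy's zero–one law; see [16, Ch. VII].

**Lemma A2.** *If $g$ is bell-shaped and (S) holds, then (2.1) holds. For Student errors and the score (1.3), so does (2.2).*

**Proof.** The first bound is a quantitative form of [12, Lemma A2]. The density $g$ is a mixture of uniform densities on intervals $[-L,L]$ with $L>0$. Let $\Psi(z)=\int_0^z\phi$, which is even and strictly increasing on $[0,\infty)$. Then $\Phi$ is the corresponding mixture of the functions
$$\Phi_L(x)=\frac{\Psi(x+L)-\Psi(x-L)}{2L}.$$
Each $\Phi_L$ is positive on $(0,\infty)$. Moreover,
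$$\lim_{x\downarrow0}\Phi_L(x)/x=\phi(L)/L>0,\qquad\liminf_{x\to\infty}x\Phi_L(x)>0.$$
Since $\Phi$ is odd and continuous, Fatou's lemma gives the first bound in (2.1).

Next, split each expectation according to whether $|\xi_1-x|\ge|x|/2$. Where this fails, the density is at most $g(x/2)\le1/|x|$. For $|x|\ge2$ we obtain
$$E\phi^2(\xi_1-x)\le\frac C{x^2}+g(x/2)\int\phi^2,\qquad|\Phi(x)|\le\frac C{|x|}+Cg(x/2)\log|x|.$$
The first inequality and the boundedness of $\phi$ complete (2.1). For Student errors, $g(x/2)\le C|x|^{-1-\alpha}$, so the second gives $|\Phi(x)|\le C/|x|$. The score (1.3) is Lipschitz and $\Phi(0)=0$, so also $|\Phi(x)|\le C|x|$. This proves (2.2). ◇

**Lemma A3.** *Let $X_t$ be the Student autoregression of §4.2.*

*(i) If $|\theta|>1$, then $\theta^{-t}X_t$ has a finite non-zero limit.*

*(ii) If $|\theta|=1$, then $X_t$ has a density bounded by $Ct^{-1/\min(\alpha,2)}$, where $C$ does not depend on $X_0$.*

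*(iii) If $|\theta|<1$, or if $|\theta|=1$ and $\alpha\ge1$, then $\liminf|X_t|<\infty$.*

*(iv) If $|\theta|>1$, or if $|\theta|=1$ and $\alpha<1$, then $R':=\sum_{t\ge1}1/|X_t|<\infty$. Moreover, $P(R'\le\varepsilon\mid X_1=x)\to1$ as $x\to\infty$, for each $\varepsilon>0$.*

**Proof.** (i) The limit is $X_0+\sum\theta^{-s}\xi_s$. The series converges absolutely because $E\log^+|\xi_1|<\infty$, and the limit has a density.

(ii) The characteristic function $\chi$ of $\xi_1$ is real and integrable. Its modulus is bounded away from $1$ outside any neighbourhood of zero. Near zero,
$$1-\chi(s)=E(1-\cos s\xi_1)\ge c|s|^{\min(\alpha,2)}.$$
Fourier inversion bounds the density of $X_t$ by $(2\pi)^{-1}\int|\chi|^t\le Ct^{-1/\min(\alpha,2)}$.

(iii) For $|\theta|<1$, the sequence $X_t$ is tight, which implies the claim. For $|\theta|=1$, the sequence $\theta^tX_t$ is a random walk with Student steps. By the Chung–Fuchs criterion [5], a symmetric walk is recurrent if $1/(1-\chi)$ is not integrable at zero. This holds for $\alpha\ge1$, since then $1-\chi(s)\le C|s|$.

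(iv) All $X_t$ with $t\ge1$ are non-zero a.s. For $|\theta|>1$, use (i) and the inequality
$$|X_t|\ge|\theta|^{t-1}\Big(|X_1|-\sum_{s\ge2}|\theta|^{1-s}|\xi_s|\Big).$$
For $|\theta|=1$ and $\alpha<1$, apply (ii) from time $1$ and split at $|X_t|=t^{1/\alpha}$. Uniformly in $x$,
$$E\{\min(1,1/|X_t|)\mid X_1=x\}\le Ct^{-1/\alpha}\log t,\qquad t\ge2.$$
The right side is summable, so $R'<\infty$. For each fixed $t\ge1$, the left side tends to zero as $x\to\infty$. Dominated convergence and Markov's inequality give the last claim. ◇
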